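\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}{Remark}[section]

\title{A Short Proof of Stability for Learning Algorithms\\ under the Polyak-\L{}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charles and Papailiopoulos proved that if the loss is $L$-Lipschitz and every empirical risk satisfies the Polyak-\L{}ojasiewicz (PL) condition with parameter $\mu$, then any algorithm that approaches a global minimizer has pointwise hypothesis stability $2L^2/(\mu(n-1))$, up to its optimization error. We give a short, self-contained proof. We add copies of the test example to the training set and apply the PL inequality twice. No estimate on the distance to the set of minimizers is needed.

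The same computation proves their uniform stability theorem, without its extra assumption on the choice of minimizers. Copying the test example also improves their bounds under quadratic growth from order $1/\sqrt{n}$ to order $1/n$.
\end{abstract}

\section{Introduction}

Models trained by minimizing nonconvex losses often perform well on unseen data. One way to account for this is through {\it stability}. Bousquet and Elisseeff \cite{be} showed that an algorithm generalizes when no single training example has much effect on its loss. Stability is often established by following the iterates of one particular method, as Hardt et al.\ \cite{hrs} did for stochastic gradient descent.

Charles and Papailiopoulos \cite{cp} showed that under the PL condition the iterates can be ignored. Their main theorem \cite[Theorem 3.1]{cp} bounds the pointwise hypothesis stability of an arbitrary algorithm in terms of its final optimization error. This error may be measured by the distance to a minimizer, by the suboptimality, or by the norm of the gradient.

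Their proof moves each output to an exact minimizer and then compares the two minimizers. For the last two error measures, the move relies on two results of Karimi et al.\ \cite{kns}: PL functions grow quadratically away from their minimizers, and they satisfy an error bound. Their uniform stability theorem \cite[Theorem 3.5]{cp} has a separate proof. It also requires the minimizer selected on one data set to be the projection of the one selected on its neighbor \cite[Assumption 1]{cp}. The aim of this note is to show that these ingredients can all be dropped.

\paragraph{Our contribution}

We compare two models directly, whether or not they are minimizers. Let $f_S$ be the empirical risk on a data set $S$, and let $\ell(\cdot;z)$ be the loss on a test example $z$. We show that any two models $u,v$ satisfy
\begin{equation}\label{eq:key}
\ell(u;z)-\ell(v;z)\le \frac{L}{\mu}\Big(2\|\nabla f_S(u)\|+\|\nabla f_S(v)\|\Big).
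\end{equation}
The reason is that for rational $t>0$, the function $f_S+t\ell(\cdot;z)$ is a multiple of the empirical risk on a larger data set. Hence $t\ell(\cdot;z)$ is a difference of two PL functions. Applying the definition of PL to each of them and choosing $t$ gives \eqref{eq:key}.

Deleting or replacing one of $n$ examples changes $\nabla f_S$ by at most $2L/n$. So \eqref{eq:key} is already a stability bound for algorithms that return points with small gradient. Under the other two error measures, the output lies close to such a point, for reasons that do not involve the PL inequality. This proves all three cases of both theorems. Quadratic growth, the error bound and Assumption 1 of \cite{cp} play no part, and no outside result is invoked. The complete proof is in Appendices \ref{app:lemmas} and \ref{app:main}. The remaining appendices contain variants and comments.

\paragraph{Prior work}

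The closest argument is that of \cite{cp}. It writes the loss on a training example as a difference of two empirical risks, and bounds both by PL at exact minimizers. We owe this device to them. What we add is a free weight on an arbitrary example. The weight absorbs the optimization error, and the freedom in the example gives uniform stability.

The shortest earlier route we know is the argument of \cite{cp} together with a proof that PL implies quadratic growth. That implication is obtained by bounding the length of a gradient flow trajectory \cite{kns}, or from a slope estimate based on Ekeland's principle \cite{dil,ldz}. Lei and Ying \cite{ly} and Nikolakakis et al.\ \cite{nhkk} prove generalization bounds in expectation under PL, with smoothness in place of the Lipschitz condition. Nguyen-Cung and Nguyen \cite{nn} prove risk bounds for all empirical minimizers under PL or quadratic growth, without assuming that a selected minimizer is stable. To do so they study the empirical optimal value and compare population risks across minimizers.

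Varying the weight of one example is the idea behind influence functions; see Koh and Liang \cite{kl}. In bilevel optimization, Kwon et al.\ \cite{kkwn} and Chen et al.\ \cite{cxz} assume that a penalized objective, analogous to our $f_S+t\ell(\cdot;z)$, satisfies an error bound or PL uniformly in $t$. Masiha et al.\ \cite{mskh} observe that this assumption fails when the added term varies along the set of minimizers. Their observation corresponds to the case of \eqref{eq:key} in which both gradients vanish. Finally, the fact that a near-minimizer lies close to a nearly critical point is classical \cite{ek}. We include the standard proof by a proximal step.

\section{Preliminaries}

A data set is a nonempty finite sequence $S=(z_1,\ldots,z_n)$ of examples. As in an i.i.d.\ sample, entries may repeat. We write $S^i$ for $S$ with its $i$th entry deleted. Models lie in a set $\X\subseteq\R^m$, and $\|\cdot\|$ is the Euclidean norm. The empirical risk is
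$$f_S(w)=\frac{1}{|S|}\sum_{z\in S}\ell(w;z).$$
As in \cite{cp}, each loss $\ell(\cdot;z)$ is differentiable and $L$-Lipschitz on $\X$, with $\|\nabla\ell(w;z)\|\le L$ for some $L>0$, and each $f_S$ attains its minimum $f_S^*$ on $\X$. We write $\X_S^*$ for the set of minimizers. The output of a possibly randomized algorithm $\A$ on $S$ is $w_S\in\X$. Throughout, $n\ge2$.

\begin{defn}[Uniform Stability]
$\A$ has uniform stability $\epsilon_{stab}$ if $\E_\A[\ell(w_S;z)-\ell(w_{S'};z)]\le\epsilon_{stab}$ for every $z$ and all $S,S'$ of size $n$ that differ in at most one entry.
\end{defn}

\begin{defn}[Pointwise Hypothesis Stability]
$\A$ has pointwise hypothesis stability $\epsilon_{stab}$ if $\E_{\A,S}|\ell(w_S;z_i)-\ell(w_{S^i};z_i)|\le\epsilon_{stab}$ for every $i$, where $S$ is an i.i.d.\ sample of size $n$.
\end{defn}

\begin{defn}[Polyak-\L{}ojasiewicz]
A function $f$ with minimum $f^*$ on $\X$ is PL with parameter $\mu>0$ if $\frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^*)$ on $\X$. Equivalently,
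\begin{equation}\label{eq:pl}
f(x)-f(y)\le\frac{\|\nabla f(x)\|^2}{2\mu}\qquad\text{for all }x,y\in\X.
\end{equation}
\end{defn}

\begin{defn}[Quadratic Growth]
A function $f$ with minimum $f^*$ and set of minimizers $\X^*$ is QG with parameter $\mu>0$ if $f(x)-f^*\ge\frac\mu2\dist(x,\X^*)^2$ on $\X$.
\end{defn}

If $f$ satisfies either condition with parameter $\mu$, then so does $cf$ for every $c\ge1$.

In \cite{cp}, minimization over $\X$ is treated as unconstrained: gradients vanish at minimizers, and results of \cite{kns} stated on $\R^m$ are applied. To cover both $\R^m$ and bounded domains, we make this convention explicit. We take $\X$ to be closed, and such that short gradient steps stay inside it:
\begin{equation}\label{eq:dom}
\text{for all $S$ and $x\in\X$,}\qquad x-s\nabla f_S(x)\in\X\quad\text{for all sufficiently small }s>0.
\end{equation}
This is automatic for $\X=\R^m$. Appendix \ref{app:dom} shows that the theorem of \cite{cp} needs some convention of this kind, and that our proof also works on any other domain on which theirs does.

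\section{Stability of Approximate Global Minima}

We now state the results. Each bound is the sum of an optimization term and a term that does not depend on the algorithm. We let $w_S^*$ denote a global minimizer of $f_S$, for instance the one that $\A$ is approaching. It may be random, and the choices for different $S$ need not be related.

\subsection{Pointwise Hypothesis Stability for PL Loss Functions}

The following is \cite[Theorem 3.1]{cp}, with explicit constants in the optimization terms and with $n$ in place of $n-1$. It is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose that $f_S$ is PL with parameter $\mu$ for all $S$. Then $\A$ has pointwise hypothesis stability $\epsilon_{stab}$, bounded as follows.

{\bf Case 1:} If $\E_\A\|w_S-w_S^*\|\le\epsilon_\A$ for all $S$, then
$$\epsilon_{stab}\le 6L\epsilon_\A+\frac{2L^2}{\mu n}.$$

{\bf Case 2:} If $\E_\A[f_S(w_S)-f_S^*]\le\epsilon'_\A$ for all $S$, then
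$$\epsilon_{stab}\le 6L\sqrt{\frac{2\epsilon'_\A}{\mu}}+\frac{2L^2}{\mu n}.$$

{\bf Case 3:} If $\E_\A\|\nabla f_S(w_S)\|\le\epsilon''_\A$ for all $S$, then
$$\epsilon_{stab}\le \frac{6L\epsilon''_\A}{\mu}+\frac{2L^2}{\mu n}.$$
\end{theorem}

Convergence is required only in expectation, so the theorem includes the extension in \cite[Remark 3.1]{cp}.

\begin{rem}
The hypothesis that $f_S$ is PL for all $S$ is the one stated in \cite{cp}. Their proof uses it on the two data sets being compared. Ours uses it on one of these and on a larger data set with repeated entries. One could read ``all $S$'' more narrowly, as ranging over the sizes $n$ and $n-1$ only. The same idea still gives their theorem with its original constant, if the copies of the test example overwrite entries of the data set.
\end{rem}

\begin{prop}\label{prop:fixed}
Suppose that the hypotheses of Theorem \ref{thm:main} hold only for data sets of sizes $n$ and $n-1$. Then its three bounds hold with $24$ in place of $6$ and $\frac{2L^2}{\mu(n-1)}$ in place of $\frac{2L^2}{\mu n}$.
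\end{prop}

\subsection{Uniform Stability for PL/QG Loss Functions}

The proof of Theorem \ref{thm:main} never uses that the test example belongs to $S$, and it treats deletion and replacement alike. It therefore also gives \cite[Theorem 3.5]{cp}, with the same constant and without their Assumption 1.

\begin{theorem}\label{thm:unif}
In each case of Theorem \ref{thm:main}, $\A$ has uniform stability satisfying the same bound.
\end{theorem}

\begin{rem}\label{rem:const}
Inequality \eqref{eq:key} explains why the choice of minimizer does not matter. Taking $u,v\in\X_S^*$ shows that all empirical risk minimizers have the same loss on every example, however far apart they are.
\end{rem}

The minimizers agree in the same way under quadratic growth. This yields the next result, which is not used in the proofs of the others.

\begin{theorem}\label{thm:qg}
Suppose that $f_S$ is QG with parameter $\mu$ for all $S$. Then Cases 1 and 2 of Theorem \ref{thm:main} hold for both pointwise hypothesis stability and uniform stability. If $|\ell|\le c$, then the term $\frac{2L^2}{\mu n}$ may be replaced by $\min\{2c,\frac{2L^2}{\mu n}\}$.
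\end{theorem}

The minimum of two nonnegative numbers is at most their geometric mean, which here is $2L\sqrt{c/(\mu n)}$. We thus recover the bounds of \cite[Theorems 3.3 and 3.6]{cp}, without assuming zero training loss or their Assumption 1.

\section{Conclusion}

When every empirical risk is PL, the loss on any example is controlled by the training gradient through \eqref{eq:key}. Pointwise and uniform stability both follow from this one inequality. We close with two questions that the argument leaves open.

\medskip
{\bf PL on typical data sets:} By Remark \ref{rem:const}, assuming PL for all data sets rules out minimizers that agree on the training data but have different test losses. It would be more realistic to assume PL with high probability. Our auxiliary data sets are not typical samples. Does a version of \eqref{eq:key} survive under this weaker assumption?

\medskip
{\bf Active constraints:} Without \eqref{eq:dom}, the PL condition does not give stability of order $1/n$. Is there an equally short proof for constrained problems under the proximal PL condition of \cite{kns}?

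\appendix

\section{Omitted Proofs}

\subsection{Two Properties of Empirical Risks}\label{app:lemmas}

The first lemma is the only place in the main proof where the PL condition is used.

\begin{lemma}\label{lem:key}
If every empirical risk is PL with parameter $\mu$, then \eqref{eq:key} holds for all $S$, all $z$, and all $u,v\in\X$.
\end{lemma}

\begin{proof}
Put $a=\|\nabla f_S(u)\|$, $b=\|\nabla f_S(v)\|$ and $\Delta=\ell(u;z)-\ell(v;z)$. Let $t=p/q$ for positive integers $p,q$, and let $T$ consist of $q$ copies of $S$ and $p|S|$ copies of $z$. Then
$$g:=f_S+t\,\ell(\cdot;z)=(1+t)f_T$$
is PL with parameter $\mu$. Applying \eqref{eq:pl} to $g$ and to $f_S$ gives
$$t\Delta=\big[g(u)-g(v)\big]+\big[f_S(v)-f_S(u)\big]\le\frac{(a+tL)^2+b^2}{2\mu}.$$
Hence $2\mu\Delta\le 2aL+tL^2+(a+b)^2/t$. As $t\to(a+b)/L$ through positive rationals, the right side tends to $2L(2a+b)$. This includes the case $a+b=0$, in which the last term is identically zero.
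\end{proof}

The second lemma reduces all three error measures to the norm of the gradient. Define
$$r_S=\min\left\{\|w_S-w_S^*\|,\ \ \sqrt{\frac{2(f_S(w_S)-f_S^*)}{\mu}},\ \ \frac{\|\nabla f_S(w_S)\|}{\mu}\right\}.$$

\begin{lemma}\label{lem:near}
There is a point $u\in\X$ with $\|u-w_S\|\le r_S$ and $\|\nabla f_S(u)\|\le\mu r_S$.
\end{lemma}

\begin{proof}
If the first term attains the minimum, take $u=w_S^*$, which is a critical point by \eqref{eq:dom}. If the third does, take $u=w_S$. If the second does, let $u$ minimize the continuous, coercive function $\phi(x)=f_S(x)+\frac\mu2\|x-w_S\|^2$ on the closed set $\X$. From $\phi(u)\le\phi(w_S)$ and $f_S(u)\ge f_S^*$ we get $\|u-w_S\|\le r_S$. By \eqref{eq:dom}, the derivative of $\phi$ at $u$ along $-\nabla f_S(u)$ is nonnegative. That is,
\[
\|\nabla f_S(u)\|^2\le\mu\langle w_S-u,\nabla f_S(u)\rangle\le\mu r_S\|\nabla f_S(u)\|.\qedhere
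\]
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:unif}}\label{app:main}

\begin{proof}
Let $|S|=n$, and let $S'$ arise from $S$ by deleting $z_i$ or by replacing it with some $z_i'$. Then $n(f_S-f_{S'})$ equals $\ell(\cdot;z_i)-f_{S'}$ or $\ell(\cdot;z_i)-\ell(\cdot;z_i')$, respectively. In both cases $\|\nabla f_S-\nabla f_{S'}\|\le 2L/n$ on $\X$.

Let $u$ and $v$ be the points that Lemma \ref{lem:near} provides for $S$ and $S'$. Then $\|\nabla f_S(u)\|\le\mu r_S$ and $\|\nabla f_S(v)\|\le\mu r_{S'}+2L/n$. For any $z$, the Lipschitz property and Lemma \ref{lem:key} give
$$\ell(w_S;z)-\ell(w_{S'};z)\le L(r_S+r_{S'})+\ell(u;z)-\ell(v;z)\le L(3r_S+2r_{S'})+\frac{2L^2}{\mu n}.$$
The same argument applies with $S$ and $S'$ exchanged, so
$$|\ell(w_S;z)-\ell(w_{S'};z)|\le 3L(r_S+r_{S'})+\frac{2L^2}{\mu n}.$$
In the three cases, $\E_\A r_S$ and $\E_\A r_{S'}$ are at most $\epsilon_\A$, $\sqrt{2\epsilon'_\A/\mu}$ (by Jensen's inequality) and $\epsilon''_\A/\mu$, respectively. Now take expectations. Deletion with $z=z_i$ gives Theorem \ref{thm:main}, and replacement gives Theorem \ref{thm:unif}.
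\end{proof}

\subsection{Proof of Proposition \ref{prop:fixed}}

\begin{proof}
Write $F_T=|T|f_T$, $R=S^i$, $r=\max\{r_S,r_R\}$ and $\eta=n\mu r$. Since $\mu r\le L$, there is an integer $k$ with $1\le k\le n$ and $\eta\le kL\le\eta+L$. Let $u,v$ be the points that Lemma \ref{lem:near} provides for $S$ and $R$, in either order. Of the numbers $a=\|\nabla F_R(u)\|$ and $b=\|\nabla F_R(v)\|$, one is at most $\eta$ and the other is at most $\eta+L$.

Fix $z$, and put $\Delta(y)=\ell(u;y)-\ell(v;y)$. Form a data set $T$ of size $n$ by removing from $R$ the $k-1$ entries with the smallest $\Delta$ and inserting $k$ copies of $z$. The sum of $\Delta$ over the $n-k$ retained entries is at least $\theta$ times its sum over $R$, where $\theta=\frac{n-k}{n-1}\in[0,1]$. Applying \eqref{eq:pl} to $f_T$ and $f_R$, we get
$$k\Delta(z)\le\big[F_T(u)-F_T(v)\big]+\theta\big[F_R(v)-F_R(u)\big]\le\frac{(a+(2k-1)L)^2+b^2}{2\mu(n-1)}.$$
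For either order of $u,v$, the numerator is at most
$$(\eta+2kL)^2+\eta^2=2\eta^2+4k\eta L+4k^2L^2\le k(10\eta L+4L^2).$$
Since $n\le2(n-1)$, it follows that $|\Delta(z)|\le10Lr+\frac{2L^2}{\mu(n-1)}$. By the Lipschitz property,
$$|\ell(w_S;z)-\ell(w_R;z)|\le12L(r_S+r_R)+\frac{2L^2}{\mu(n-1)}.$$
Set $z=z_i$ and take expectations as in Appendix \ref{app:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:qg}}

The two distance estimates below follow the standard perturbation argument under quadratic growth \cite[Section 4.4]{bs}. See \cite{be,rr} for arguments of this kind in learning theory.

\begin{proof}
Fix $z$ and let $u,v\in\X_S^*$. As in Lemma \ref{lem:key}, the function $g=f_S+t\ell(\cdot;z)$ is QG with parameter $\mu$ for every rational $t>0$. Let $x$ be a minimizer of $g$ nearest to $u$. Since $f_S(u)\le f_S(x)$,
$$\frac\mu2\|u-x\|^2\le g(u)-g(x)\le tL\|u-x\|.$$
Thus $\|u-x\|\le2tL/\mu$, and
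$$t\big[\ell(u;z)-\ell(v;z)\big]=g(u)-g(v)\le g(u)-g(x)\le\frac{2t^2L^2}{\mu}.$$
Divide by $t$, let $t\to0$, and exchange $u$ and $v$. This shows that $\ell(\cdot;z)$ takes a single value $\lambda_S$ on $\X_S^*$.

Now let $S,S'$ be as in Appendix \ref{app:main}, so that $f_S-f_{S'}$ is $(2L/n)$-Lipschitz. Let $D$ be the infimum of $\|u-v\|$ over $u\in\X_S^*$ and $v\in\X_{S'}^*$. For every such pair, quadratic growth gives
$$\mu D^2\le\big[f_S(v)-f_S(u)\big]+\big[f_{S'}(u)-f_{S'}(v)\big]\le\frac{2L}{n}\|u-v\|.$$
Taking the infimum yields $D\le2L/(\mu n)$, so $|\lambda_S-\lambda_{S'}|\le LD\le2L^2/(\mu n)$. If $|\ell|\le c$, this difference is also at most $2c$. Finally,
$$|\ell(w_S;z)-\ell(w_{S'};z)|\le L\dist(w_S,\X_S^*)+L\dist(w_{S'},\X_{S'}^*)+|\lambda_S-\lambda_{S'}|.$$
Each distance has expectation at most $\epsilon_\A$ in Case 1. In Case 2 it has expectation at most $\sqrt{2\epsilon'_\A/\mu}$, by quadratic growth and Jensen's inequality.
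\end{proof}

\subsection{The Role of the Domain}\label{app:dom}

In the PL results, our convention on $\X$ enters only through Lemma \ref{lem:near}. Case 3 uses $u=w_S$, so it holds on an arbitrary set $\X$. Suppose that we replace the convention by two facts used in the proof of \cite{cp}, namely that minimizers are critical points and that $f_S$ is QG. Then Lemma \ref{lem:near} still holds, taking $u$ to be a minimizer nearest to $w_S$ for the second term. Our proof therefore applies on every domain on which theirs does.

Some restriction on $\X$ is necessary. Let $\X=[0,1]^2$ and $\ell(w;z)=w_1+zw_2$, with $z$ uniform on $\{-1,1\}$. Every $f_S$ satisfies $\|\nabla f_S\|\ge1$ and $f_S-f_S^*\le2$, so it is PL with $\mu=1/4$. Consider the exact minimizer that returns $(0,1)$ when the examples have negative sum, and $(0,0)$ otherwise. For odd $n$, the event that $z_i=-1$ and the other examples sum to zero has probability of order $1/\sqrt n$. On this event $|\ell(w_S;z_i)-\ell(w_{S^i};z_i)|=1$, so no bound of order $1/n$ is possible.

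\end{document}
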